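# Sharp Exceptional Sets for Generic Convergence Rates in the Variable-Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a maximal monotone mapping $T$ on $\mathbb R^n$, Rockafellar proved that the inexact variable-metric proximal point algorithm for $T(z)\ni\bar w$ converges linearly for Lebesgue-almost every $\bar w$ with a nonempty bounded solution set. Here that theorem is shown to be the endpoint of a scale on which the rate is traded against the size of the exceptional set. Under the same summability conditions on relative errors and metric changes, and for every $p>0$, the distance to the solution is $O(k^{-p})$ for all solvable right sides outside a set of $(n-\frac1{1+p})$-dimensional Hausdorff measure zero. If the proximal parameters form an increasing geometric progression, convergence is R-linear outside a set of dimension at most $n-1$. The gradient of a single convex function attains all of these dimensions. Hölder metric subregularity alone yields only half the exponent $p$, so the proof works instead with covering numbers of the sets of approximate solutions.

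**Keywords:** *maximal monotone mappings, proximal point algorithm, variable metrics, generic convergence rates, metric subregularity, covering numbers, Hausdorff dimension*

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. The proximal point algorithm, PPA, addresses the problem

$$\text{given }\bar w,\text{ find }\bar z\text{ such that }T(\bar z)\ni\bar w. \tag{1.1}$$

This is solvable when $\bar w\in\operatorname{rge}T$. The solution set is nonempty and bounded exactly when $\bar w$ lies in $W:=\operatorname{int}(\operatorname{rge}T)$.

Rates for the PPA have long been derived from regularity of $T^{-1}$ at $\bar w$, as in Rockafellar [11], Luque [9] and Leventhal [6]. Our starting point is Rockafellar's paper [13], which allows inexact steps and a changing metric. Its Theorem 2.2 obtains Q-linear convergence to the solution set from metric subregularity. Its Theorem 2.3, drawing on [12], concludes that for Lebesgue-almost every $\bar w\in W$ the solution is unique and the iterates approach it Q-linearly. Li, Rockafellar and Sun [8] have since extended the linear rate to semidefinite proximal terms, again under metric subregularity.

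The generic theorem gives no rate on its exceptional set. That set can have full dimension $n$, and it can carry a singular probability distribution of right sides. We ask how large the set of $\bar w$ can be at which a *prescribed* rate fails.

The algorithm is that of [13]. It uses parameters $c_k\ge1$ and symmetric positive definite matrices $B_k$, with norms $\|z\|_{B_k}=\langle z,B_kz\rangle^{1/2}$ satisfying

$$\alpha_k^{-1}\|z\|_{B_{k-1}}\le\|z\|_{B_k}\le\alpha_k\|z\|_{B_{k-1}},\qquad \alpha_k\ge1,\qquad \prod\nolimits_k\alpha_k<\infty. \tag{1.2}$$

From an arbitrary $z^0$ it generates points $z^k$ with

$$x^k=\big(I+c_kB_k^{-1}(T-\bar w)\big)^{-1}(z^k),\qquad \|z^{k+1}-x^k\|_{B_k}\le\varepsilon_k\|z^{k+1}-z^k\|_{B_k}, \tag{1.3}$$

where $\varepsilon_k\in[0,1)$ and $\sum_k\varepsilon_k<\infty$. We call any such sequence a *run* for $\bar w$. This covers the stopping criteria (1.15b) and (1.16b) of [13], and $c_k$ need not converge. Put

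$$\tau_0=0,\qquad \tau_k=c_0+\dots+c_{k-1}\ \ge k .$$

A run is *moderate* if $\tau_{k+1}\le L\tau_k$ for some $L$ and all $k\ge1$. Examples are runs with bounded $c_k$, with $c_k=(k+1)^a$ for $a>0$, or with $c_k=\beta^k$ for $\beta>1$.

Our main result, Theorem 2.2, shows in particular that every moderate run satisfies

$$\|z^k-\bar z\|=O(\tau_k^{-p})\quad\text{for }\mathcal H^s\text{-almost every }\bar w\in\operatorname{rge}T,\qquad s=n-\frac1{1+p}, \tag{1.4}$$

where $\mathcal H^s$ is Hausdorff measure. The exceptional set depends only on $T$ and $p$. The theorem is proved for a class of Hausdorff gauges, and the gauge of Lebesgue measure gives back [13, Theorem 2.3]. Theorem 3.1 shows that $s$ cannot be lowered for any $p$. The constants in our rates depend on the problem and the run, and we do not alter the Q-linear factor of [13] where subregularity holds.

The number $s$ is familiar from convex functions. Buczolich and Seuret [4] bounded the dimension of the points at which a convex function has a given Hölder exponent, and Carlier, Delalande and Mérigot [5] gave related covering estimates. For $T=\partial f$, one can anticipate the exponents in (1.4) by applying such results to $f^*$ and using descent arguments as in Attouch and Bolte [2].

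For general $T$ there is no objective function, and the available tool is Hölder metric subregularity, studied for the PPA by Li and Mordukhovich [7] and Wang, Li and Ng [15]. The order that holds $\mathcal H^s$-almost everywhere turns out to be

$$\|z-\bar z\|\le C\|w-\bar w\|^{p/(1+p)}\qquad\text{for }w\in T(z)\text{ near }\bar w. \tag{1.5}$$

For exact steps with $c_k=1$ and $B_k=I$, this gives $d_{k+1}^2+\mathrm{const}\cdot d_{k+1}^{2+2/p}\le d_k^2$ for $d_k=\|z^k-\bar z\|$, hence only $d_k=O(k^{-p/2})$. Example 3.1 shows that (1.5) implies nothing better, because the iterates may circle around the solution.

We recover the missing factor of two by showing that circling forces the approximate solutions to spread over a two-dimensional region, which can happen for few right sides. Two classical devices enter. One is measuring the graph of $T$ through Minty's parameterization, as in Alberti and Ambrosio [1]. The other is averaging monotonicity inequalities, as in Zarantonello [16] and Brézis and Lions [3]. Section 2 establishes the rates, and Section 3 their sharpness.

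## 2 Global convergence results

Write $\mathbb B(x,r)$ for a closed ball. For a given $\bar w$, let

$$X(\rho)=T^{-1}\big(\mathbb B(\bar w,\rho)\big),\qquad N(\rho)=\text{the least number of closed balls of radius }\rho\text{ covering }X(\rho). \tag{2.1}$$

By a *gauge* we mean a concave increasing bijection $\varphi$ of $[0,\infty)$. With it we associate

$$\psi=\varphi^{-1},\qquad h(\rho)=\rho^{n-1}\varphi(\rho).$$

By concavity, $\varphi(\rho)/\rho$ and $r/\psi(r)$ are nonincreasing, and $h(t\rho)\le t^nh(\rho)$ for $t\ge1$.

A set is *$h$-negligible* if it has countable covers by sets of diameters $r_i$ with $\sum_ih(r_i)$ arbitrarily small. For $\varphi(\rho)=\rho$ this means Lebesgue measure zero. For $\varphi(\rho)=\rho^{p/(1+p)}$ it means $\mathcal H^s$-measure zero, with $s$ as in (1.4).

The condition that will take the place of metric subregularity is

$$\limsup_{\rho\searrow0}\ \frac{\rho N(\rho)}{\varphi(\rho)}<\infty. \tag{2.2}$$

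**Proposition 2.1** (properties of the covering condition)**.**

(a) *If $\mathbb B(\bar w,\rho)\subset W$, then $\operatorname{diam}X(\rho)\le2\rho N(\rho)$. Hence, if $\bar w\in W$ satisfies (2.2), the solution $\bar z$ is unique and $\|z-\bar z\|\le C\varphi(\|w-\bar w\|)$ whenever $w\in T(z)$ is near $\bar w$.*

(b) *For every gauge, all $\bar w\in\operatorname{rge}T$ outside an $h$-negligible set lie in $W$ and satisfy (2.2).*

**Proof.** The mapping $T^{-1}$ has closed graph and convex values, and it is locally bounded on $W$ [14, 12.8, 12.38]. So in (a) the set $X(\rho)$ is compact. It is also connected. Indeed, if it split into disjoint nonempty compact sets $X_1,X_2$, then by convexity of the values of $T^{-1}$ the closed sets $T(X_i)\cap\mathbb B(\bar w,\rho)$ would split the ball.

For $z,z'\in X(\rho)$, the function $\|\cdot-z'\|$ therefore takes every value in $[0,\|z-z'\|]$ on $X(\rho)$. On a ball of radius $\rho$, its values lie in an interval of length $2\rho$. This proves (a).

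For (b), recall that $Q=(I+T^{-1})^{-1}$ is nonexpansive on all of $\mathbb R^n$, with $Q(z+w)=w$ when $w\in T(z)$. Let $\mu(A)$ be the Lebesgue measure of $Q^{-1}(A)$. Since $Q^{-1}(A)\subset A+T^{-1}(A)$, this Borel measure is finite on compact subsets of $W$.

Given $\bar w\in W$ and small $\rho$, take a maximal family of points $z_i\in X(\rho)$ with mutual distances greater than $\rho$. It has at least $N(\rho)$ members. Choose $w_i\in T(z_i)\cap\mathbb B(\bar w,\rho)$. By monotonicity the points $z_i+w_i$ also have mutual distances greater than $\rho$. The balls $\mathbb B(z_i+w_i,\rho/2)$ are thus disjoint, and $Q$ maps them into $\mathbb B(\bar w,2\rho)$. Hence

$$\rho^nN(\rho)\le C_n\,\mu\big(\mathbb B(\bar w,2\rho)\big).$$

If (2.2) fails at $\bar w$, it follows that $\limsup_{r\searrow0}\mu(\mathbb B(\bar w,r))/h(10r)=\infty$.

Now let $U$ be open with compact closure in $W$, and let $M>0$. Each point of $U$ where (2.2) fails is the center of a ball in $U$, of some radius $r$, with $\mu$-measure at least $Mh(10r)$. By the $5r$-covering theorem [10, Theorem 2.1], these points are covered by the fivefold enlargements of countably many disjoint such balls. For these, $\sum_ih(10r_i)\le\mu(U)/M$. Letting $M\to\infty$ and exhausting $W$ by countably many sets $U$, we see that (2.2) fails only on an $h$-negligible subset of $W$.

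Finally, $\operatorname{rge}T$ is nearly convex [14, 12.41], so $\operatorname{rge}T\setminus W$ lies in the boundary of a closed convex set. That boundary has locally finite $\mathcal H^{n-1}$-measure, and it is $h$-negligible because $h(\rho)/\rho^{n-1}\to0$ as $\rho\searrow 0$. □

The next proposition is the core of the argument. If the iterates stay for a long time at nearly constant distance from a solution, then the approximate solutions must either reach far from it or nearly fill a disc. The only information needed about the iterates is inequality (2.3), which will be seen to survive errors and changes of metric.

**Proposition 2.2** (slow progress forces a large covering number)**.** *Let $\delta=10^{-5}$. There is $\kappa\in(0,1/2]$, depending only on $n$, with the following property.*

*Suppose $\bar w=0\in T(0)$ and $\mathbb B(0,2d)\subset W$, where $d>0$. Let $j<l$, and let $z^j,\dots,z^l$ satisfy $\|z^j\|=d$ and $\|z^k\|^2\ge(1-\delta)d^2$. For $j\le k<l$, let $c_k\ge1$ and $w^k\in T(x^k)$. Assume that*

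$$\sum_{k=a}^{b-1}\Big[2c_k\langle w^k,x^k-y\rangle+\tfrac13\|z^k-x^k\|^2+\tfrac13c_k\|w^k\|^2\Big]\le\|z^a-y\|^2-\|z^b-y\|^2+\delta d^2 \tag{2.3}$$

*whenever $j\le a\le b\le l$ and $\|y\|\le2d$. Then $m=c_j+\dots+c_{l-1}$ satisfies*

$$\max\Big\{N\Big(\frac d{2m}\Big),\ N\Big(\frac{2d}{\sqrt m}\Big)\Big\}\ge\kappa m. \tag{2.4}$$

**Proof.** Passing to the mapping $z\mapsto T(dz)/d$, we may take $d=1$. For $y=0$ all terms on the left of (2.3) are nonnegative. Taking $a=j$, we get $\|z^b\|^2\le1+\delta$ for every $b$, and the full sum is at most $2\delta$. Therefore

$$\|z^k-x^k\|\le0.008,\qquad 0.99\le\|x^k\|\le1.01,\qquad \sum\nolimits_kc_k\|w^k\|^2\le6\delta. \tag{2.5}$$

We may assume that

$$N\big(1/(2m)\big)<m/2, \tag{2.6}$$

since otherwise (2.4) holds. Put $\pi_k=c_k/m$. For a set $S\subset\{j,\dots,l-1\}$, write $c(S)=\sum_{k\in S}c_k$.

*Step 1: the points $x^k$ do not concentrate near a line through the origin.* Fix a unit vector $e$. Call $k$ *axial* if $\operatorname{dist}(x^k,\mathbb Re)\le0.01$, and let $F$ be the set of nonaxial indices. We will show that $c(F)\ge m/204$.

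By (2.5), each axial $k$ has a sign $\pm$ for which

$$\|x^k\mp e\|\le0.03,\qquad\|z^k\mp e\|\le0.04 .$$

List the axial indices in increasing order, and cut the list wherever the sign changes. Each resulting group spans a *block* $J=\{a,\dots,b-1\}$, extending from its first member to its last. A block may contain nonaxial indices. Call it *quiet* if $c(J\cap F)\le0.01\,c(J)$.

Consider a quiet block, say of sign $+$. Put $t=c(J)$ and $\hat x=t^{-1}\sum_{k\in J}c_kx^k$. Then

$$\|\hat x-e\|\le0.03+0.01\cdot2.01\le0.06,\qquad \|z^a-\hat x\|\le0.1 .$$

By Minty's theorem there is $(y,v)\in\operatorname{gph}T$ with $y+tv=\hat x$. Since $0\in T(0)$, we have $\|y\|\le\|\hat x\|\le1.01$. Let $r=\|\hat x-y\|=t\|v\|$. Monotonicity gives

$$\langle w^k,x^k-y\rangle\ge\langle v,x^k-y\rangle\quad\text{for all }k,\qquad\text{so}\qquad\sum_{k\in J}c_k\langle w^k,x^k-y\rangle\ge r^2. \tag{2.7}$$

Now (2.3) yields $2r^2\le(0.1+r)^2+\delta$, which forces $r<1/4$. Thus

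$$\|y-e\|\le0.31,\qquad\|z^a-y\|\le0.35,\qquad\|v\|\le1/(4t). \tag{2.8}$$

This has two consequences. First, $t<m/2$. Otherwise $X(1/(2m))$ would contain both $0$ and $y$, and Proposition 2.1(a) would give $N(1/(2m))\ge0.69\,m$, contrary to (2.6).

Second, suppose that $J$ is not the last block, and let the next one begin at $a'$. Its sign is $-$, so $\|z^{a'}-y\|\ge2-0.04-0.31=1.65$. The gap $G=\{b,\dots,a'-1\}$ lies in $F$. For $k\in G$, (2.7) and (2.8) give $\langle w^k,x^k-y\rangle\ge-2.02/(4t)$. The contribution of $J$ to (2.3) is nonnegative by (2.7). Applying (2.3) from $a$ to $a'$ therefore gives

$$-1.01\,c(G)/t\le0.35^2-1.65^2+\delta<-2 .$$

Hence $c(G)\ge t$.

We can now add up. The blocks that are not quiet have total weight at most $100\,c(F)$. The quiet blocks that have a successor have total weight at most $c(F)$, because their gaps are disjoint. If the last block is quiet, its weight is below $m/2$. Every index lies in $F$ or in a block, so $m\le102\,c(F)+m/2$, as claimed. Consequently

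$$\sum\nolimits_k\pi_k\operatorname{dist}(x^k,\mathbb Re)^2\ge\sigma:=10^{-4}/204\qquad\text{for every unit vector }e. \tag{2.9}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma=\sum_k\pi_kx^k(x^k)^\top$. When $e$ is an eigenvector for $\lambda_1$, the left side of (2.9) equals $\operatorname{tr}\Sigma-\lambda_1$. So $n\ge2$ and $\lambda_2\ge\sigma/n$.

*Step 2: approximate solutions nearly fill a disc.* Let $\bar x=\sum_k\pi_kx^k$. For $\|\xi\|\le1/2$, give the pair $(x^k,w^k)$ the weight

$$\theta_k=\tfrac12\pi_k\big(1+\langle\xi,x^k\rangle\big)\in[0,\pi_k],$$

and give the pair $(0,0)$ the remaining weight $\theta_*=1-\sum_k\theta_k\in[0,1]$. By (2.5) and the Cauchy–Schwarz inequality, the barycenter $(x_\xi,w_\xi)$ satisfies

$$x_\xi=\tfrac12(\bar x+\Sigma\xi),\qquad\|w_\xi\|\le\sum\nolimits_k\pi_k\|w^k\|\le\sqrt{6\delta/m}.$$

Consider

$$\Delta:=\sum_k\theta_k\langle w^k,x^k\rangle-\langle w_\xi,x_\xi\rangle=\sum_{k<k'}\theta_k\theta_{k'}\langle w^k-w^{k'},x^k-x^{k'}\rangle+\theta_*\sum_k\theta_k\langle w^k,x^k\rangle .$$

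All inner products in the last expression are nonnegative, so replacing $\theta_k$ by $\pi_k$ and $\theta_*$ by $1$ can only increase it. Using (2.3) with $y=\bar x/2$, we obtain

$$\Delta\le2\sum\nolimits_k\pi_k\langle w^k,x^k-\bar x/2\rangle\le\frac{1.505^2+\delta}m\le\frac3m .$$

Take $(y,v)\in\operatorname{gph}T$ with $y+v=x_\xi+w_\xi$. Averaging the monotonicity inequalities between $(y,v)$ and the weighted pairs gives

$$0\le\Delta+\langle w_\xi-v,x_\xi-y\rangle=\Delta-\|x_\xi-y\|^2 .$$

Thus $\|y-x_\xi\|=\|v-w_\xi\|\le\sqrt{3/m}$. With $\rho=2/\sqrt m$, we conclude that $y\in X(\rho)$ and $\|y-x_\xi\|\le\rho$.

Since $\lambda_2\ge\sigma/n$, the points $x_\xi$ include a two-dimensional disc of radius $\sigma/(4n)$. That disc is covered by $N(\rho)$ balls of radius $2\rho$. Comparing areas gives $4\rho^2N(\rho)\ge\sigma^2/(16n^2)$. This is (2.4) with $\kappa=\sigma^2/(256n^2)$. □

**Theorem 2.1** (rates under the covering condition)**.** *Let $\varphi$ be a gauge, let $\bar w\in W$ satisfy (2.2), and let $\bar z$ be the unique solution of (1.1).*

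(a) *For every run there is a constant $C$ such that, for all $\eta\in(0,1/2]$,*

$$\|z^k-\bar z\|\le C\eta\qquad\text{whenever}\qquad k\ge C\int_\eta^1\frac{dr}{\psi(r)}. \tag{2.10}$$

(b) *If $\varphi(\rho)=\rho^{p/(1+p)}$ with $p>0$, then every moderate run satisfies $\|z^k-\bar z\|=O(\tau_k^{-p})$.*

**Proof.** *Normalization.* By (1.2), the matrices $B_k$ and $B_k^{-1}$ are bounded, and $\|B_{k+1}-B_k\|\le(\alpha_{k+1}^2-1)\|B_k\|$. Hence $\sum_k\|B_{k+1}-B_k\|<\infty$, and $B_k$ has a positive definite limit $B_\infty$. With $R=B_\infty^{1/2}$, replace $T$, $z^k$ and $B_k$ by

$$u\mapsto R^{-1}\big(T(\bar z+R^{-1}u)-\bar w\big),\qquad R(z^k-\bar z),\qquad R^{-1}B_kR^{-1}.$$

This produces a run with the same $c_k$, $\alpha_k$ and $\varepsilon_k$.

Condition (2.2) is preserved. Indeed, with $\Lambda=\max\{1,\|R\|\}$, the new set $X(\rho)$ is covered by $N(\Lambda\rho)$ balls of radius $\Lambda^2\rho$, where $N$ is the old covering number. Each of these is covered by a fixed number of balls of radius $\rho$.

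We may therefore assume that $\bar z=\bar w=0$ and $B_k\to I$. Fix $K\ge1$ and $\rho_0\in(0,1]$ such that

$$\mathbb B(0,\rho_0)\subset W,\qquad N(\rho)\le K\varphi(\rho)/\rho\quad\text{for }0<\rho\le\rho_0. \tag{2.11}$$

*Verification of (2.3).* Write $\|\cdot\|_k$ for $\|\cdot\|_{B_k}$, and put $w^k=c_k^{-1}B_k(z^k-x^k)\in T(x^k)$. For every $y$,

$$2c_k\langle w^k,x^k-y\rangle+\|z^k-x^k\|_k^2=\|z^k-y\|_k^2-\|x^k-y\|_k^2. \tag{2.12}$$

The case $y=0$ shows that $\|x^k\|_k$ and $\|z^k-x^k\|_k$ are at most $\|z^k\|_k$. Once $\varepsilon_k\le1/2$, (1.3) and the triangle inequality give $\|z^{k+1}-x^k\|_k\le2\varepsilon_k\|z^k\|_k$, and so

$$\|z^{k+1}\|_{k+1}\le\alpha_{k+1}(1+2\varepsilon_k)\|z^k\|_k .$$

The product of these factors converges, and $B_k\to I$. Hence there is $k_0$ such that, for $k\ge j\ge k_0$, we have $\frac23I\le B_k\le\frac32I$ and

$$\|z^k\|\le2\|z^j\|,\qquad\|x^k\|\le2\|z^k\|,\qquad c_k\|w^k\|\le2\|z^k\|,\qquad\|z^{k+1}-x^k\|\le3\varepsilon_k\|z^k\|. \tag{2.13}$$

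Since $c_k\ge1$, also

$$\|z^k-x^k\|_k^2=c_k^2\langle w^k,B_k^{-1}w^k\rangle\ge\tfrac13\|z^k-x^k\|^2+\tfrac13c_k\|w^k\|^2 .$$

Let $d=\|z^j\|$ and $\|y\|\le2d$. By (2.13), there is an absolute constant $C_0$ such that, for $k\ge j$,

$$\|x^k-y\|_k^2\ge\|z^{k+1}-y\|_{k+1}^2-C_0\big(\varepsilon_k+\|B_{k+1}-B_k\|\big)d^2 .$$

Insert the last two estimates in (2.12) and sum from $a$ to $b-1$. Replacing the two endpoint norms by the Euclidean norm costs at most $16d^2(\|B_a-I\|+\|B_b-I\|)$. After enlarging $k_0$, the total error is at most $\delta d^2$. Thus (2.3) holds for all $b\ge a\ge j\ge k_0$, with $d=\|z^j\|$.

Taking $y=0$ in (2.3) shows that $w^k\to0$ and $z^k-x^k\to0$. Proposition 2.1(a) then gives $x^k\to0$, so $z^k\to0$. Enlarge $k_0$ so that $2\|z^k\|\le\rho_0$ for $k\ge k_0$. We may assume that none of these $z^k$ is $0$, since by (2.13) all later ones would then vanish.

*The passage estimate.* Put $q=\sqrt{1-\delta}$, $A=2K/\kappa$ and $\Theta(r)=r/\psi(r)$. We claim that, for $l\ge j\ge k_0$,

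$$\|z^k\|\ge q\|z^j\|\ \text{ for }j\le k\le l\qquad\Longrightarrow\qquad\tau_l-\tau_j\le A\,\Theta\big(\|z^j\|/A\big). \tag{2.14}$$

For $l=j$ this is trivial. For $l>j$, apply Proposition 2.2 with $d=\|z^j\|$ and $m=\tau_l-\tau_j\ge1$. Both radii in (2.4) lie in $[d/(2m),\rho_0]$. Since $\varphi(\rho)/\rho$ is nonincreasing, (2.11) gives

$$\kappa m\le K\,\frac{2m}d\,\varphi\Big(\frac d{2m}\Big).$$

This says that $d/(2m)\ge\psi(d/A)$, which implies (2.14).

*Proof of (a).* Divide the run into *stages*. Let $j_0=k_0$, and let $j_{i+1}$ be the first $k>j_i$ with $\|z^k\|<q\|z^{j_i}\|$. Put $r_i=\|z^{j_i}\|/A\le1$. Use (2.14), together with $c_k\ge1$ and the fact that $\Theta$ is nonincreasing with $\Theta(1)>0$. For a constant $C_1$, this gives

$$j_{i+1}-j_i\le1+A\,\Theta(r_i)\le C_1\int_{qr_i}^{r_i}\Theta(r)\,\frac{dr}r=C_1\int_{qr_i}^{r_i}\frac{dr}{\psi(r)} .$$

The intervals of integration are disjoint. If $j_i\le k<j_{i+1}$ and $\|z^k\|>2A\eta/q$, then $qr_i>\eta$ by (2.13). Summing over the stages $0,\dots,i$ gives

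$$k<k_0+C_1\int_\eta^1\frac{dr}{\psi(r)} .$$

For $\eta\le1/2$ the integral is bounded away from $0$, so (2.10) follows.

*Proof of (b).* Here $\Theta(r)=r^{-1/p}$. Let $L$ be the constant of moderation, and put $\theta=(2L)^{-p}$. Choose $k_1\ge\max\{k_0,1\}$ with $6\varepsilon_k\le\theta/4$ for $k\ge k_1$. We first show that there is $D$ such that

$$l>j\ge k_1,\quad\|z^l\|\ge\theta\|z^j\|\qquad\Longrightarrow\qquad\tau_l-\tau_j\le D\|z^j\|^{-1/p}. \tag{2.15}$$

Put $d=\|z^j\|$. By (2.13), $\theta d/2\le\|z^k\|\le2d$ for $j\le k\le l$. For $j\le k<l$, it follows that

$$\|x^k\|\ge\|z^{k+1}\|-6\varepsilon_kd\ge\theta d/4,\qquad \|w^k\|\le\min\{\rho_0,4d/c_k\}.$$

Proposition 2.1(a) and (2.11) then yield $\theta d/4\le2K\varphi(4d/c_k)$. So each single step satisfies $c_k\le D_1d^{-1/p}$ for a constant $D_1$.

Now form stages as before, but starting at $j$. At most $1+\log(2/\theta)/\log(1/q)$ of them begin at or before $l$. By (2.14), each contributes to $\tau_l-\tau_j$ at most $A\,\Theta(\theta d/(2A))$ plus one step. This proves (2.15).

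Starting from $k_1$, let $k_{i+1}$ be the least index with $\tau_{k_{i+1}}\ge2\tau_{k_i}$. Then $\tau_{k_{i+1}}\le2L\tau_{k_i}$. Put $u_i=\tau_{k_i}^p\|z^{k_i}\|$.

If $u_i>D^p$, then $\tau_{k_{i+1}}-\tau_{k_i}\ge\tau_{k_i}>D\|z^{k_i}\|^{-1/p}$. So (2.15) forces $\|z^{k_{i+1}}\|<\theta\|z^{k_i}\|$, and therefore $u_{i+1}\le u_i$. If $u_i\le D^p$, then $u_{i+1}\le2(2L)^pD^p$ by (2.13). The $u_i$ are thus bounded. Since $\tau_k^p\|z^k\|\le2(2L)^pu_i$ for $k_i\le k\le k_{i+1}$, the proof is complete. □

**Theorem 2.2** (generic rates and the size of the exceptional set)**.** *Let $T$ be maximal monotone on $\mathbb R^n$. In each statement below, the exceptional set is independent of the run, and (1.1) has a unique solution $\bar z$ for every nonexceptional $\bar w\in\operatorname{rge}T$.*

(a) *For every gauge $\varphi$, outside an $h$-negligible set, every run satisfies (2.10).*

(b) *For every $p>0$, outside a set of $\mathcal H^{n-1/(1+p)}$-measure zero, every run has $\|z^k-\bar z\|=O(k^{-p})$, and every moderate run has $\|z^k-\bar z\|=O(\tau_k^{-p})$.*

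(c) *Outside a set of Hausdorff dimension at most $n-1$, every moderate run with $\liminf_k\tau_k^{1/k}>1$ converges R-linearly to $\bar z$.*

**Proof.** Statement (a) combines Proposition 2.1(b) with Theorem 2.1(a).

For (b), take $\varphi(\rho)=\rho^{p/(1+p)}$. The integral in (2.10) is then at most $p\,\eta^{-1/p}$, which gives the first rate. Theorem 2.1(b) gives the second.

For (c), intersect the exceptional sets in (b) over $p=1,\frac12,\frac13,\dots$. The intersection has dimension at most $n-1$. Outside it, the rate $O(\tau_k^{-p})$ holds for some $p>0$, and this is R-linear under the assumption on $\tau_k$. □

For $\varphi(\rho)=\rho$, the estimate in Proposition 2.1(a) is strong metric subregularity, and Proposition 2.1(b) provides it Lebesgue-almost everywhere. Through [13, Theorem 2.2], this case therefore returns [13, Theorem 2.3], including its Q-linear factor.

Other gauges fill the space between linear and polynomial rates. For instance, if $b>0$ and $\varphi(\rho)=\rho\log^b(1/\rho)$ near $0$, then (2.10) gives the rate $O(\exp(-\nu k^{1/(1+b)}))$ for some $\nu>0$.

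The probabilistic reading of genericity in [13] also extends to laws without a density. Suppose $\bar w$ is random in $\operatorname{rge}T$, and every ball of radius $r$ has probability at most $Cr^s$, where $n-1<s<n$. Such a law gives no mass to $\mathcal H^s$-null sets. With probability one, the rates in (b) then hold for $p=(s-n+1)/(n-s)$.

## 3 Sharpness of the results

The dimensions in Theorem 2.2(b) and (c) cannot be reduced, even in smooth convex minimization with the classical algorithm. Call a run *classical* if $B_k=I$ and $\varepsilon_k=0$ for all $k$.

**Theorem 3.1** (one convex function attains every dimension)**.** *For each $n$ there is a convex function $f$ on $\mathbb R^n$, with $T=\nabla f$ bijective and 1-Lipschitz, that has the following property. For every $p>0$ there is a set $E_p$ of Hausdorff dimension $n-\frac1{1+p}$, containing the hyperplane $\{w_1=0\}$, such that*

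$$\limsup_{k\to\infty}\ \tau_k^p\,\|z^k-\bar z\|=\infty$$

*for every $\bar w\in E_p$ and every moderate classical run with $z^0_1\ne\bar z_1$.*

**Proof.** For each rational $\gamma\in(0,1)$, choose a set $C_\gamma\subset\mathbb R$ that contains $0$, has dimension $\gamma$, and satisfies $\mathcal H^\gamma(C_\gamma)=0$. A countable union of Cantor sets with dimensions increasing strictly to $\gamma$ will serve.

For each $i\ge1$, cover $C_\gamma$ by a countable family $\mathcal J_{\gamma,i}$ of nondegenerate intervals $J$ with $\sum|J|^\gamma\le4^{-i}$. Let $3J$ be the concentric interval of triple length. Choose positive summable weights $b_\gamma$, and put

$$g=\sum_\gamma b_\gamma\sum_{i\ge1}2^i\sum_{J\in\mathcal J_{\gamma,i}}|J|^{\gamma-1}\mathbf 1_{3J},\qquad S(t)=t+\int_0^tg .$$

Since $\int g\le3\sum_\gamma b_\gamma<\infty$, the function $S$ is a continuous increasing bijection of $\mathbb R$ with 1-Lipschitz inverse. Define

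$$f(z)=\int_0^{z_1}S^{-1}(t)\,dt+\tfrac12\sum_{i=2}^nz_i^2,\qquad E_p=\bigcup_{\gamma\le p/(1+p)}C_\gamma\times\mathbb R^{n-1}.$$

Then $f$ has the stated regularity, and $\dim E_p=n-1+p/(1+p)$.

Let $\bar w_1\in C_\gamma$ with $\gamma\le p/(1+p)$. Put $s_k=z_1^k-\bar z_1$ and suppose $s_0>0$; the other sign is symmetric. For each $i$, let $\rho_i$ be the length of an interval in $\mathcal J_{\gamma,i}$ containing $\bar w_1$. Then $\rho_i<1$, $\rho_i\to0$, and

$$d_i:=S(\bar w_1+\rho_i)-S(\bar w_1)\ge b_\gamma2^i\rho_i^\gamma\ge b_\gamma2^i\rho_i^{p/(1+p)} .$$

Hence $d_i^{1+p}/\rho_i^p\to\infty$ and $d_i/\rho_i\to\infty$. Also $d_i\to0$, by continuity of $S$.

The first coordinate of a classical run obeys

$$s_k-s_{k+1}=c_k\big(S^{-1}(z_1^{k+1})-\bar w_1\big),$$

and the right side is at most $c_k\rho_i$ whenever $s_{k+1}\le d_i$. Once $d_i\le s_0$, induction therefore gives $s_k\ge d_i-\rho_i\tau_k$ for all $k$.

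For large $i$, take the greatest $k$ with $\tau_k\le d_i/(2\rho_i)$. Then $s_k\ge d_i/2$, and moderation gives $\tau_k\ge d_i/(2L\rho_i)$. So

$$\tau_k^ps_k\ge\frac{d_i^{1+p}}{2(2L)^p\rho_i^p}\to\infty .\qquad\square$$

For this $f$, bounded parameters $c_k$ fail to give linear convergence on $\bigcup_pE_p$, which has dimension $n$. So the exceptional set in [13, Theorem 2.3] cannot be given a smaller dimension without relaxing the rate or letting $c_k$ grow. With $c_k=\beta^k$, R-linear convergence fails on the whole hyperplane $\{w_1=0\}$, so the dimension in Theorem 2.2(c) is attained as well.

We finish by confirming that Hölder subregularity could not have replaced the covering condition in Theorem 2.1.

**Example 3.1** (Hölder subregularity gives only half the exponent)**.** *For every $p>0$ there is a continuous maximal monotone $T$ on $\mathbb R^2$, with $T(0)=0$ and $\|z\|\le2\|T(z)\|^{p/(1+p)}$ for $\|z\|\le2$, such that every classical run for $\bar w=0$ with $c_k=1$ and $z^0\ne0$ has $\limsup_kk^{p/2}\|z^k\|>0$.*

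**Detail.** Identify $\mathbb R^2$ with $\mathbb C$ and write $r=|z|$. Define

$$G(z)=\big(\sqrt{\log r}+\mathrm i\,(r-1)\big)\,z/r\quad\text{for }r>1,\qquad G(z)=0\quad\text{for }r\le1 .$$

For $r>1$, the symmetric part of the Jacobian in the polar frame has positive diagonal entries with product $1/(2r^2)$, and off-diagonal entry $1/(2r)$. It is therefore positive definite. Since $G$ is continuous and a line meets the unit circle at most twice, $G$ is monotone.

Let $r_0=1$. For $j\ge1$, put $\omega_j=r_{j-1}^{1/p}$ and choose $r_j\in(0,r_{j-1}/2]$ with $r_j\sqrt{\log(1/r_j)}\le\omega_jr_{j-1}$. The series

$$T(z)=\sum_{j\ge1}\omega_jr_jG(z/r_j)$$

converges locally uniformly. So $T$ is continuous and monotone, hence maximal. For $z\ne0$ it has the form $(b(r)+\mathrm i\,a(r))z/r$, where

$$a(r)=\sum_j\omega_j(r-r_j)_+,\qquad b(r)=\sum_j\omega_jr_j\sqrt{\log_+(r/r_j)} .$$

For $2r_j\le r\le2r_{j-1}$ we have $a(r)\ge\omega_jr/2\ge(r/2)^{1+1/p}$. This is the asserted subregularity.

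For $r\le r_{j-1}$, only terms of index at least $j$ contribute. Because $\omega_{j+1}\le2^{-1/p}\omega_j$, we then have $a(r)\le C\omega_jr_{j-1}$ and $b(r)\le C\omega_j^2r_{j-1}$, with $C$ depending only on $p$.

The run satisfies $|z^k|^2=(r+b(r))^2+a(r)^2$ with $r=|z^{k+1}|$. Hence

$$|z^k|^2-|z^{k+1}|^2\le C'\omega_j^2r_{j-1}^2\qquad\text{whenever }|z^{k+1}|\le r_{j-1}.$$

Once $r_{j-1}\le|z^0|$, induction gives $|z^k|^2\ge r_{j-1}^2(1-C'\omega_j^2k)$ for all $k$. At $k=\lfloor1/(2C'\omega_j^2)\rfloor$ this yields $|z^k|\ge\omega_j^p/\sqrt2$. Letting $j\to\infty$ proves the claim. □
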